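# Inverting the Spline Representation of One-Dimensional ReLU Neural Network Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** A ReLU network with one input and one output computes a continuous piecewise linear spline, whose breakpoints and coefficients arise from the weights by rational operations. We ask whether this transfer can be reversed when the widths are given. For two hidden layers of widths $n_1,n_2$ we find a sharp threshold. If a rational spline misses at most $\lceil n_2/2\rceil$ of the largest possible number of breakpoints, then the first-layer breakpoints are always rational. One more missing breakpoint suffices to force any real algebraic irrational of degree at most $n_2/2-2$, already for $n_1=3$. With no restriction on the number of breakpoints, the first layers that belong to a single spline can form any compact real algebraic set. Consequently, deciding whether an explicitly given spline is the output of a network of given widths is $\exists\mathbb R$-complete for every fixed number of at least two hidden layers.

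## 1 Introduction

This paper concerns the recovery of a ReLU neural network (NN) with one input and one output from the function that it computes. Let $\sigma(t)=\max\{t,0\}$ act componentwise. A network with hidden layers of widths $n_1,\dots,n_{L-1}$ is given by
$$
\mathbf F_1(t)=t\mathbf A^{(1)}+\mathbf b^{(1)},\qquad 
\mathbf F_\ell(t)=\mathbf A^{(\ell)}\sigma(\mathbf F_{\ell-1}(t))+t\mathbf c^{(\ell)}+\mathbf b^{(\ell)},\quad \ell=2,\dots,L, \tag{1.1}
$$
where $\mathbf F_\ell(t)\in\mathbb R^{n_\ell}$ and $n_L=1$. As in [12], the set of all outputs is denoted by $\mathcal Y_{n_1,\dots,n_{L-1}}$. The terms $t\mathbf c^{(\ell)}$ form the *source channel* of [6]. We write $\mathcal Y^0_{n_1,\dots,n_{L-1}}$ for the conventional model, in which they vanish.

Every output is a continuous piecewise linear (CPL) spline
$$
s(t)=q_1t+q_0+\sum_{\xi}\alpha(\xi)\,\sigma(t-\xi),\qquad \alpha(\xi)=s'(\xi+)-s'(\xi-). \tag{1.2}
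$$
Its *breakpoints* are the finitely many $\xi$ with $\alpha(\xi)\ne0$. We say that $s$ is *defined over* a field $\mathbb K\subset\mathbb R$ if $q_0$, $q_1$, the breakpoints and their coefficients lie in $\mathbb K$.

Plonka, Riebe and Kolomoitsev [12, Algorithm 2] compute (1.2) from (1.1) by comparisons and the four arithmetic operations. Rational weights therefore give a rational spline. For one hidden layer the way back is immediate, since (1.2) is itself a network. For two hidden layers they show that there are at most
$$N_{\max}=(n_1+1)(n_2+1)-1$$
breakpoints, and they express the hidden weights of a network attaining this bound by rational formulas in its breakpoints. This suggests the following question.

*Can the transfer from (1.1) to (1.2) be reversed? In particular, does a rational spline in $\mathcal Y_{n_1,n_2}$ always come from a network of these widths with rational weights?*

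If one may choose the widths generously, efficient constructions are known [5, 6]. For given widths, most work concerns identifiability and reconstruction for generic parameters or on open sets of parameters, see [9, 11, 13]. Grillo and Montúfar [9] also show that minimal networks can have redundancies beyond scaling and permutation, and [8] studies the redundancies of networks with two hidden layers.

The results closest to ours concern training. Extending [2], Bertschinger et al. [4, Theorems 3 and 4] proved that fitting finitely many data points by a shallow ReLU network with two inputs and two outputs is complete for the existential theory of the reals $\exists\mathbb R$, and that it can require any given algebraic number as a weight. Their unknowns are stored in the freedom of the function between the data points. In our problem the function is scalar, univariate and prescribed everywhere, so this freedom is absent. We use instead first-layer breakpoints that leave no trace in the output. To our knowledge, the question above has not been studied before.

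The paper is organized as follows. Section 2 provides two lemmas on networks with two hidden layers.

In Section 3 we show that a rational spline with at least $N_{\max}-\lceil n_2/2\rceil$ breakpoints admits only finitely many choices of first-layer breakpoints, all of them rational (Theorem 3.1). This bound is sharp for all $n_1\ge3$ and $n_2\ge8$. With one breakpoint fewer, any real algebraic irrational of degree at most $n_2/2-2$ can be forced (Theorem 3.3). In particular, the transfer cannot be reversed by rational operations, or even by radicals.

In Section 4 we prove a universality theorem in the spirit of Mnëv [10]: the first layers belonging to one spline can form an arbitrary compact real algebraic set (Theorem 4.1). In Section 5 we deduce that membership of a given spline in $\mathcal Y_{n_1,\dots,n_{L-1}}$, or in $\mathcal Y^0_{n_1,\dots,n_{L-1}}$, is $\exists\mathbb R$-complete for every fixed $L\ge3$ (Theorem 5.1).

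## 2 Grids and crossings

In Sections 2–4 we write $n=n_1$ and $m=n_2$. A *grid* is a vector $\mathbf x\in\mathbb R^n$ with $x_1<\dots<x_n$. Its *cells* are $C_\nu=(x_\nu,x_{\nu+1})$ for $\nu=0,\dots,n$, where $x_0=-\infty$ and $x_{n+1}=\infty$. Let $S(\mathbf x)$ be the span of $1$, $t$ and the functions $\sigma(t-x_\nu)$. By positive scaling, $s\in\mathcal Y_{n,m}$ if and only if for some grid
$$
s=q+\sum_{j=1}^m\epsilon_j\,\sigma(g_j),\qquad q\text{ affine},\quad \epsilon_j\in\{-1,1\},\quad g_j\in S(\mathbf x). \tag{2.1}
$$
We call the unit $j$ *positive* or *negative* according to $\epsilon_j$. It is *active* at $t$ if $g_j(t)>0$, and *inactive* if $g_j(t)<0$.

Let $\mathcal G(s)$ be the set of all grids for which (2.1) can be achieved. If a network for $s$ has fewer than $n$ distinct first-layer breakpoints $-b_k^{(1)}/a_k^{(1)}$, then arbitrary points can be added to them, and $\mathcal G(s)$ is unbounded. Hence a bounded set $\mathcal G(s)$ consists exactly of the ordered vectors of first-layer breakpoints of the networks that compute $s$.

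Unit $j$ *crosses* at $\xi\in C_\nu$ if $g_j(\xi)=0$ and $g_j\not\equiv0$ on $C_\nu$. Each unit crosses at most once in each cell. Let $J(\xi)$ be the set of units crossing at $\xi$. For every $\xi\in C_\nu$ and every finite endpoint $x$ of $C_\nu$ we have
$$
\alpha(\xi)=\sum_{j\in J(\xi)}\epsilon_j|g_j'(\xi)|,\qquad 
\alpha(\xi)\,|x-\xi|=\sum_{j\in J(\xi)}\epsilon_j|g_j(x)|. \tag{2.2}
$$
We call $\epsilon_j|g_j(x)|$ the *load* of unit $j$ at $x$.

By (2.2), the number $N_\nu$ of breakpoints in $C_\nu$ is at most $m$. If $N_\nu=m$, the cell is called *full*. Each of its breakpoints $\xi$ is then crossed by exactly one unit $j$, and $\epsilon_j|g_j'(\xi)|=\alpha(\xi)$.

If $s$ has $N$ breakpoints, its *defect* is $d=N_{\max}-N$. For every $\mathbf x\in\mathcal G(s)$,
$$
d=\#\{\nu:\alpha(x_\nu)=0\}+\sum_{\nu=0}^n(m-N_\nu). \tag{2.3}
$$

For a nonempty set $B$ of breakpoints put
$$\Lambda_B(t)=\sum_{\xi\in B}\alpha(\xi)(t-\xi).$$
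We say that $B$ is *balanced at* $x$ if $\Lambda_B(x)=0$.

**Lemma 2.1.** *Let $\mathbf x\in\mathcal G(s)$, and let $Z$ be any set of breakpoints in $C_{\nu-1}\cup C_\nu$. Then $Z$ contains at least $|Z|-m$ pairwise disjoint sets that meet both cells and are balanced at $x_\nu$.*

*Proof.* Form a multigraph on $Z$ with one edge for each unit that crosses at two points of $Z$. For a connected component $B$, let $u(B)$ be the number of units crossing at some point of $B$. Then $u(B)\ge|B|-1$ and $\sum_Bu(B)\le m$. Hence at least $|Z|-m$ components satisfy $u(B)=|B|-1$.

In such a component, every unit crossing at a point of $B$ is an edge. There is at least one such unit, so $B$ meets both cells. By (2.2), each edge contributes its load at $x_\nu$ to $\Lambda_B(x_\nu)$ twice, with opposite signs. ∎

The second lemma combines the slope recursion of [12, Lemma 3.10] with the use of separated crossings in [6, Section 3.2].

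**Lemma 2.2.** *Let $\{0,n\}\subset I\subset\{0,\dots,n\}$, and let $\zeta_\nu\in C_\nu$ and $\beta_\nu>0$ be given for $\nu\in I$. Assume that*
$$\beta_{\nu-1}(x_\nu-\zeta_{\nu-1})=\beta_\nu(\zeta_\nu-x_\nu)\qquad\text{whenever }\nu-1,\nu\in I.$$
*Then there is $g\in S(\mathbf x)$ whose zeros are exactly the $\zeta_\nu$, with $|g'(\zeta_\nu)|=\beta_\nu$. The signs of these slopes alternate along $I$, and the first sign can be prescribed.*

*Proof.* For $\nu\in I$ put $g(t)=\pm\beta_\nu(t-\zeta_\nu)$ on the closure of $C_\nu$, with alternating signs. For two successive elements of $I$, the values at the facing endpoints of their cells have the same sign. If the cells are adjacent, these values agree by assumption. Otherwise we join them by a line segment. ∎

## 3 Two hidden layers with few missing breakpoints

### 3.1 Rationality of the first layer

**Theorem 3.1.** *Let $s\in\mathcal Y_{n,m}$ be defined over $\mathbb K$ and have defect $d$. If $d\le\lceil m/2\rceil$, then $\mathcal G(s)$ is a finite subset of $\mathbb K^n$. For arbitrary $d$, every $\mathbf x\in\mathcal G(s)$ has at most $4d/(m+4)$ entries outside $\mathbb K$.*

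*Proof.* Let $E$ be the set of zeros of those functions $\Lambda_B$ that do not vanish identically. It is a finite subset of $\mathbb K$ and contains all breakpoints.

Suppose that $x_\nu\notin E$. Then $\alpha(x_\nu)=0$. Every set balanced at $x_\nu$ satisfies $\Lambda_B\equiv0$ and therefore has at least three elements. Lemma 2.1 gives
$$3(N_{\nu-1}+N_\nu-m)\le N_{\nu-1}+N_\nu,$$
that is,
$$(m-N_{\nu-1})+(m-N_\nu)\ge m/2 .$$
By (2.3) we obtain $d\ge\lceil m/2\rceil+1$, which proves the first assertion.

If $U$ entries lie outside $E$, we add their $U$ inequalities. Each cell occurs at most twice, so (2.3) gives $d\ge U+Um/4$. ∎

**Example 3.2.** Let $n=1$, $m=2$ and $s(t)=2\sigma(-3-t)-3\sigma(-2-t)+\sigma(t)$, so that $d=2$. For any $x\in(-2,0)$ let $g_1(t)=2(-3-t)$ and $g_2(t)=3(-2-t)$ for $t\le x$. Continue both functions from $x$ along lines through the origin. The new slopes are $-6/x-2$ and $-6/x-3$, whose difference is $1$. Thus $s=\sigma(g_1)-\sigma(g_2)$ for every such $x$. The first-layer breakpoint moves while the output stays fixed.

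### 3.2 Construction of splines that force a prescribed algebraic number

We now use several pairs of units as in Example 3.2. They are oriented so that the movable grid point is invisible exactly when it solves a given polynomial equation.

**Theorem 3.3.** *Let $\theta$ be a real algebraic number of degree $D\ge2$, and let $n\ge3$ and $m\ge2D+4$. There is a spline $s\in\mathcal Y_{n,m}$, defined over $\mathbb Q$ and of defect $\lceil m/2\rceil+1$, for which $\mathcal G(s)$ consists of a single grid, and this grid has $x_n=\theta$. A network of widths $n,m$ with parameters in a field $\mathbb F\subset\mathbb R$ can compute $s$ if and only if $\theta\in\mathbb F$.*

*Proof.* After an integer translation we may assume $n<\theta<n+1$. Steps 1–3 construct $s$ with the grid $(1,\dots,n-1,\theta)$. Steps 4 and 5 exclude all other grids.

1\. *The last two cells.* Put $k=\lfloor m/2\rfloor\ge D+2$ and $p_i=n+i$ for $1\le i<k$. Let $\pi$ be the minimal polynomial of $\theta$, with its sign chosen so that $\pi'(\theta)>0$. Partial fractions give
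$$
\kappa(x):=\frac{\pi(x)}{\prod_{i=1}^{k-1}(p_i-x)}=\sum_{i=1}^{k-1}\frac{\omega_i\gamma_i}{p_i-x},\qquad \omega_i\in\{-1,1\},\quad 0<\gamma_i\in\mathbb Q. \tag{3.1}
$$

For $0\le i<k$ we use a positive unit $(i,+)$ and a negative unit $(i,-)$. If $m$ is odd, there is one further negative unit $*$. The units $(0,\pm)$ are called *small*, and all others *large*.

Rational numbers $\gamma_0>0$, $p_0$, $r_*$ and $r_{i,+}<r_{i,-}$ will be fixed in Step 2. Put $\beta_{i,\pm}=\gamma_i/(p_i-r_{i,\pm})$. For a last grid point $x$, let $g_{i,\pm}$ be affine on each of the two intervals below, with
$$
|g_{i,\pm}(t)|=\begin{cases}\beta_{i,\pm}\,|t-r_{i,\pm}|,& n-1\le t\le x,\\[1mm] \Big(\dfrac{\gamma_i}{p_i-x}-\beta_{i,\pm}\Big)|t-p_i|,& t\ge x.\end{cases} \tag{3.2}
$$
For $r_{i,-}<x<p_i$ the two expressions agree at $t=x$.

The signs are fixed as follows. For $i\ge1$, the unit of pair $i$ with $\epsilon=-\omega_i$ is active at $x$ and its partner is inactive. Both small units are inactive at $x$. Finally, $g_*(t)=r_*-t$ for $t\ge n-1$.

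Pair $i$ produces the coefficient $\alpha(p_i)=\beta_{i,-}-\beta_{i,+}>0$, which does not depend on $x$. For all $x$ we have
$$
\alpha(p_i)(p_i-x)=\beta_{i,+}(x-r_{i,+})-\beta_{i,-}(x-r_{i,-}). \tag{3.3}
$$
An active unit of pair $i$ contributes $-\epsilon\gamma_i/(p_i-x)$ to the coefficient at $x$. By (3.1), the large units together contribute $\kappa(x)$.

2\. *Choice of the parameters.* Choose distinct rational zeros $r_j\in(n-1,n)$ for the large units $j$, such that their loads at $n-1$ have pairwise distinct subset sums, and so do their loads at $x=\theta$. This is possible because each load is a nonconstant rational function of its own zero.

By continuity there is $\rho>0$ with $[\theta-\rho,\theta+\rho]\subset(n,n+1)$ and the following two properties. For every $x$ in this interval, the subset sums of the large loads at $x$ are more than $\rho$ apart. The only zero of $\kappa$ in this interval is $\theta$.

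Choose rational numbers
$$\theta-\rho<a<b<\theta<c<\theta+\rho,$$
and put $r_{0,+}=a$, $r_{0,-}=b$, $p_0=c$. Then $\kappa(b)<0<\kappa(c)$. Take $\gamma_0$ so small that
$$\beta_{0,-}\le 1/6,\qquad \alpha(c)<\kappa(c), \tag{3.4}$$
and that all $m$ loads at $n-1$ have distinct subset sums. The last condition holds for small $\gamma_0$, since the two small loads are proportional to $\gamma_0$, nonzero, and of different modulus.

3\. *The remaining cells.* For $\nu=n-1,\dots,1$ in turn, continue each $g_j$ to the left of $\nu$ by a line that vanishes at a point $\zeta_j\in(\nu-1,\nu)$. The line is used on $[\nu-1,\nu]$, or on $(-\infty,1]$ if $\nu=1$. The modulus $\lambda_j$ of its slope can be any rational number larger than $|g_j(\nu)|$. We require:

* (a) The $\zeta_j$ are distinct, and the loads $\epsilon_j(\lambda_j-|g_j(\nu)|)$ at $\nu-1$ have distinct subset sums.
* (b) The numbers $\epsilon_j(\lambda_j+|g_j'(\nu+)|)$ have distinct subset sums.
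* (c) Two disjoint sets $B,B'$ of breakpoints in $(\nu-1,\infty)\setminus\{\nu\}$, each containing some $\zeta_j$, are never balanced at a common point $t\ne\nu$. Here the breakpoints are those obtained for $x=\theta$.

All three conditions hold if $(\lambda_j)$ avoids finitely many hyperplanes. For (a) and (b) this is clear. For (c), write
$$\Lambda_B(t)=\Lambda_B(\nu)+(t-\nu)S_B,\qquad S_B=\sum_{\xi\in B}\alpha(\xi).$$
The number $\Lambda_B(\nu)$ does not depend on $(\lambda_j)$, while $S_B$ and $S_{B'}$ are nonconstant affine functions of disjoint sets of the $\lambda_j$. We exclude $S_B=0$. A common zero $t\neq\nu$ then requires $\Lambda_B(\nu)\ne0$ and $S_B\Lambda_{B'}(\nu)=S_{B'}\Lambda_B(\nu)$, which is a proper affine condition.

For $b<x<c$ we have obtained
$$\sum_j\epsilon_j\sigma(g_j(t))=s(t)+\kappa(x)\,\sigma(t-x),$$
where $s$ does not depend on $x$ and is defined over $\mathbb Q$. Taking $x=\theta$ represents $s$ with parameters in $\mathbb Q(\theta)$.

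At each of the points $1,\dots,n-1$ one unit of every large pair is active, so these points are breakpoints by (b). The first $n$ cells are full, and the last contains $k$ breakpoints. Hence $d=m-k+1=\lceil m/2\rceil+1$.

4\. *The first $n-1$ grid points are forced.* Consider any representation (2.1) of $s$, with grid $\mathbf x$ and units $\tilde g_j$. Let $\nu\le n-1$, and suppose that $x_i=i$ for $1\le i<\nu$. The interval $(x_{\nu-1},\nu]$ contains $m+1$ breakpoints, so $x_\nu\le\nu$. By (2.3),
$$N_{\nu-1}+N_\nu\ge 2m-d=m+k-1\ge m+3 .$$
Lemma 2.1 gives three disjoint sets that are balanced at $x_\nu$ and meet $C_{\nu-1}$. Two of them avoid $\nu$, and (c) yields $x_\nu=\nu$.

Since $C_0$ is full, we can label the units so that they have the signs $\epsilon_j$ and satisfy $\tilde g_j=\pm g_j$ on $C_0$. Suppose that the loads at some $\nu\le n-1$ are the constructed ones. They have distinct subset sums. By (2.2), a zero of $g_j$ that lies in $C_\nu$ and to the left of $\theta$ is therefore crossed by unit $j$ alone. For the same reason, no unit crosses at a point of $C_\nu$ that is not a breakpoint.

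By induction, $\tilde g_j=\pm g_j$ on $(-\infty,n-1]$. Since $n\ge3$, condition (b) and the coefficient $\alpha(1)$ determine which units are active at $1$. Thus $\tilde g_j=g_j$ on $(-\infty,n-1]$, and $q=0$.

5\. *The last grid point is forced.* Put $x=x_n$. The interval $(n-1,c]$ contains $m+1$ breakpoints, so $x\le c$. The interval $[a,\infty)$ contains $k+1$ breakpoints with positive coefficients, and there are $k$ positive units, so $x\ge a$.

By Step 4, the large units agree on $C_{n-1}$ with the constructed lines. Both small units are active near $n-1$. Subtracting the large units from $s$ therefore gives
$$
\tilde g_{0,+}(t)-\tilde g_{0,-}(t)=\beta_{0,+}(a-t)-\beta_{0,-}(b-t)\qquad\text{on }C_{n-1}. \tag{3.5}
$$
So if one small unit agrees with its constructed line on $C_{n-1}$, then both do. In that case, by (3.4), each small load at $x$ has modulus at most $\rho/3$. The same bound holds for $\alpha(b)(b-x)$ and $\alpha(c)(c-x)$.

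Assume first that $x<b$. The breakpoints $p_0,\dots,p_{k-1}$ lie in $C_n$ and use all positive units. Hence $b$ is crossed by negative units only. Every large load has modulus greater than $\rho$, so $J(b)=\{(0,-)\}$. This unit does not cross in $C_{n-1}$, by Step 4, and (2.2) gives $\tilde g_{0,-}(x)=\beta_{0,-}(b-x)$. Thus both small units agree with their constructed lines on $C_{n-1}$.

The separation of the subset sums now shows that $J(c)$ contains no large unit, so $J(c)=\{(0,+)\}$. Then $\alpha(c)(c-x)=\beta_{0,+}(x-a)$, which contradicts (3.3).

Hence $b\le x\le c$. Now $a\in C_{n-1}$, so both small units again agree with their constructed lines. By (2.2), (3.3) and the separation of the subset sums, the large units in $J(p_i)$, $i\ge1$, are exactly those of pair $i$. The large pairs are therefore given by (3.2), and the large units contribute $\kappa(x)$ to $\alpha(x)$.

If $x=b$, unit $(0,+)$ is inactive at $x$, and unit $(0,-)$ contributes at most $-\beta_{0,-}=\alpha(b)$. This is impossible because $\kappa(b)<0$. So $x>b$, both small units are inactive at $x$, and $\alpha(x)=\kappa(x)$. By (3.4) we have $x\ne c$. Therefore $\kappa(x)=0$ and $x=\theta$.

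Since $\mathcal G(s)$ is a single point, every network for $s$ has a first-layer unit with $-b^{(1)}_i/a^{(1)}_i=\theta$. This proves the last assertion. ∎

**Example 3.4.** Functions in $\mathcal Y_{3,8}$ have at most 35 breakpoints. A rational spline in this model with at least 31 breakpoints has only rational grids, but there is one with 30 breakpoints that requires $\sqrt2$. In $\mathcal Y_{3,14}$ there is a rational spline with 51 breakpoints that requires the real root of $t^5-t-1$. No network of these widths computes it with parameters expressible by radicals.

## 4 Two hidden layers with a prescribed set of grids

Call two subsets of Euclidean spaces *equivalent over* $\mathbb K$ if there are mutually inverse bijections between them that are given by rational functions over $\mathbb K$ without poles on the respective sets. Such bijections are homeomorphisms. We will show

**Theorem 4.1.** *Let $V\subset\mathbb R^D$ be the zero set of finitely many polynomials over a field $\mathbb K\subset\mathbb R$, and assume that $V$ is compact. Then there are widths $n,m$ and a CPL spline $s$ defined over $\mathbb K$ such that $\mathcal G(s)$ is equivalent to $V$ over $\mathbb K$.*

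The set $V$ may be empty. In the construction, many negative units confine the grid to a small box without fixing it. A few positive units must then cross in every cell, and each of them imposes one equation on the grid.

### 4.1 Reduction to equations between slopes

We first bring the equations of $V$ into product form. Scaling all variables into a tiny interval is a standard device, see [3].

**Lemma 4.2.** *There are integers $k,P\ge1$ and numbers $e_{j,i}\in\{-1,0,1\}$ with the following property. For every rational $\gamma\in(0,1/2]$ there are $c_j\in\mathbb K$ with $|c_j-1|\le\gamma$ such that*
$$
W=\Big\{\mathbf z\in(-1,1)^k:\ \prod_{i=1}^k(1+e_{j,i}z_i)=c_j,\quad j=1,\dots,P-1\Big\} \tag{4.1}
$$
*is equivalent to $V$ and contained in $[-\gamma,\gamma]^k$.*

*Proof.* Introduce a variable for each constant and each intermediate result in the evaluation of the polynomials. This replaces $V$ by an equivalent set defined by equations
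$$y=\text{const},\qquad y+y'=y'',\qquad yy'=y''.$$
Let the integer $H\ge1$ bound all constants and all coordinates of solutions in modulus. Put $\lambda=\gamma/(81H)$ and $z=\lambda y$, and add two variables fixed to $0$ and $\lambda$. The equations become $1+z=c$ with $|c-1|\le\gamma$, $z+z'=z''$, and $zz'=\lambda z''$.

Given variables $a,b$, we may introduce new variables by three rules:

* (i) $(1+a')(1\pm a)=1$.
* (ii) $(1+a)(1+b)=1+p_+$ and $(1-a)(1-b)=1+p_-$.
* (iii) $1+a=(1+w)(1+v)$ and $1+b=(1+w)(1-v)$.

Rule (iii) means $w=(a+b)/2$ and $v=(a-b)/(2+a+b)$, so it provides means. The mean of $p_+$ and $p_-$ is $ab$, so products are available too. The equation $z+z'=z''$ says that the mean of $z,z'$ equals the mean of $z'',0$. Both addition and multiplication equations thus become equations $1+w=1+w'$.

Apart from those fixing constants, all equations now equate two products of factors $1\pm a$. Using (i) once, we move each factor on the right to the left as a fresh variable. Using (i) twice, we replace each original factor on the left by a fresh copy. The resulting system has the form (4.1).

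On $(-1,1)^k$ every new variable is a uniquely determined rational function of the old ones. It arises by a chain of at most four rules. On $[-1/2,1/2]$, each rule increases the largest modulus by a factor of at most three. Hence all coordinates of solutions are bounded by $81\lambda H=\gamma$. ∎

We fix
$$
n=2k+4,\qquad \Delta=3P+4,\qquad R=n\Delta,\qquad m=4R+3P+1,
$$
$$
\delta=\frac{2^{-P}}{100nP},\qquad \eta=\frac\delta R,\qquad \gamma=\frac{\delta\eta}{100n},
$$
and note that $m+3=4R+\Delta$. Take the $c_j$ of Lemma 4.2 for this $\gamma$, and put $c_P=1$, $e_{P,i}=0$ and $e_{j,k+1}=0$. For $1\le j\le P$ and $0\le\nu\le n$ let
$$
\xi_{j,\nu}=\begin{cases}\nu+\frac12+j\delta/P,&\nu\in\{0,n\},\\ 2i-(2+\delta e_{j,i})^{-1},&\nu=2i-1,\ 1\le i\le k,\\ \nu+\frac12,&\text{otherwise.}\end{cases}
$$
Then $|\xi_{j,\nu}-\nu-\frac12|\le\delta$.

Let $Q$ be the box of all grids with $|x_\nu-\nu|\le\delta$ for every $\nu$, and let $\mathbf x^0=(1,\dots,n)$. A unit that crosses at $\xi_{j,0},\dots,\xi_{j,\nu}$ and has a slope of modulus $2^j$ in $C_0$ has in $C_\nu$ a slope of modulus
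$$
\mu_{j,\nu}(\mathbf x)=2^j\prod_{i=1}^\nu\frac{x_i-\xi_{j,i-1}}{\xi_{j,i}-x_i}. \tag{4.2}
$$
This is the formula of [12, Lemma 3.10], now read as a function of the grid.

For $\mathbf x\in Q$ each quotient in (4.2), and also $c_j$, lies in $[e^{-9\delta},e^{9\delta}]$. Since $2^P(e^{9(n+1)\delta}-1)<1/(4P)$, we have
$$
|\mu_{j,\nu}(\mathbf x)-2^j|<\frac1{4P}. \tag{4.3}
$$
The estimate remains true if $\mu_{j,\nu}$ is multiplied by $c_j$, or if $\xi_{j,\nu}$ is replaced by some $\xi_{j',\nu}$.

Call the index $\nu$ *fixed* if it is odd or equal to $n$, and define
$$
X=\{\mathbf x\in Q:\ x_\nu=\nu\text{ for all fixed }\nu,\quad \mu_{j,n}(\mathbf x)=c_j\,\mu_{j,n}(\mathbf x^0)\text{ for }j=1,\dots,P\}.
$$

**Lemma 4.3.** *The set $X$ is equivalent to $V$, and $|x_\nu-\nu|<\eta/2$ for all $\mathbf x\in X$ and all $\nu$.*

*Proof.* With $u_i=x_{2i}-2i$, the equations of $X$ read
$$\prod_{i=1}^{k+1}\frac{1+(2+\delta e_{j,i})u_i}{1-2u_i}=c_j,\qquad j=1,\dots,P.$$
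Dividing by the equation for $j=P$ gives the equations (4.1) for $z_i=\delta u_i/(1+2u_i)\in(-1,1)$.

Conversely, a point $\mathbf z\in W$ determines $u_i=z_i/(\delta-2z_i)$ for $i\le k$, and $|u_i|\le\eta/(50n)$. The equation for $j=P$ then determines $u_{k+1}$ rationally. Written as $\sum_{i=1}^{k+1}\operatorname{artanh}(2u_i)=0$, it shows that $|u_{k+1}|\le2\sum_{i\le k}|u_i|<\eta/2$. ∎

### 4.2 Construction of the spline

Put
$$
w_{j,\nu}=\begin{cases}\mu_{j,\nu}(\mathbf x^0),&\nu=0,1,\\ 2^j-\frac1{4P},&2\le\nu\le n-2,\\ c_j\,\mu_{j,\nu}(\mathbf x^0),&\nu=n-1,n.\end{cases}
$$
For $\mathbf x\in X$ we have $\mu_{j,\nu}(\mathbf x)=w_{j,\nu}$ for $\nu=0,1,n-1,n$, because $x_1=1$ and $x_n=n$. For the other $\nu$, (4.3) gives $\mu_{j,\nu}(\mathbf x)>w_{j,\nu}$.

The grid will be confined by the set
$$\Phi=\{\nu\pm i\eta:\ \nu\in\mathbb Z,\ 1\le i\le R\}\cap(-1,n+2).$$
It has $2R$ points in each interval $(\nu,\nu+1)$ with $-1\le\nu\le n+1$. Two points $c\pm t\in\Phi$ with $c\in\{1,n\}$ and $0<t<1$ are called *twins with centre $c$*. Choose $\iota:\Phi\to\{1,\dots,|\Phi|\}$ such that two distinct points have the same value exactly if they are twins. Let $K=\lceil 3(n+3)|\Phi|/\eta\rceil$.

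For $\mathbf x\in X$, Lemma 2.2 provides the following $m-1$ units. We give each of them a slope of sign $-\epsilon$ in $C_0$.

* For each $j$, one positive unit with $I=\{0,\dots,n\}$, zeros $\xi_{j,\nu}$ and slopes of modulus $\mu_{j,\nu}(\mathbf x)$.
* For each $j$, two negative units with $I=\{0,2,4,\dots,n-2,n\}$ and $I=\{0,3,5,\dots,n-3,n\}$. In their inner cells they have zeros $\xi_{j,\nu}$ and slopes of modulus $\mu_{j,\nu}(\mathbf x)-w_{j,\nu}$. In $C_0$ and $C_n$, the $i$-th of these $2P$ units has the zeros $\tau_i=-\frac12+\frac i{8P}$ and $n+1-\tau_i$, with slopes of modulus $1$.
* $2R$ negative units with $I=\{0,1,3,\dots,n-1,n\}$. They share out the points of $\Phi$ in $(\nu,\nu+1)$ for $\nu\in I$, and twins go to the same unit.
* $2R$ negative units with $I=\{0,2,4,\dots,n\}$, which share out the remaining points of $\Phi$.

In the last two families the slope at $\xi\in\Phi$ has modulus $K^{\iota(\xi)}$. All zeros lie in the required cells by Lemma 4.3. The condition of Lemma 2.2 holds by (4.2) for the first family and by the symmetry of twins for the third. For the others it is void.

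The lines assigned to these units on $C_0$ and $C_n$ do not depend on $\mathbf x$, and they can be written down even if $X$ is empty. On $(-\infty,1]\cup[n,\infty)$ let $s_0$ be the sum of the terms $\epsilon\,\sigma(\cdot)$ formed with these lines. Extend $s_0$ to the unique CPL spline whose breakpoints in $(1,n)$ are the following:

* the points $\xi\in\Phi$, with coefficient $-K^{\iota(\xi)}$;
* the points $\xi=\xi_{j,\nu}$, with coefficient $\sum_{j':\,\xi_{j',\nu}=\xi}w_{j',\nu}$;
* the odd integers, with coefficient $1$.

Finally, put
$$
s=s_0-M\sigma(T),\qquad T(t)=\min\{t+\tfrac12,\ \tfrac32,\ n+\tfrac32-t\}. \tag{4.4}
$$
Here $M$ is the least integer that exceeds $2mK^{|\Phi|}+\max_{[1,n]}|s_0|$ and the moduli of the coefficients of $s_0$ at $1$ and $n$. Then $s$ is defined over $\mathbb K$. It has exactly $m$ breakpoints in each of $(-1,1)$ and $(n,n+2)$, and $\alpha(\nu)>0$ for every fixed $\nu$.

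**Lemma 4.4.** *We have $X\subset\mathcal G(s)$, and the representations can be taken with $q=0$.*

*Proof.* Let $\mathbf x\in X$, and let $F$ be the sum of the $m-1$ terms $\epsilon\,\sigma(g)$ above. The splines $F$ and $s_0$ have the same coefficients inside all cells. Hence $r=F-s_0$ lies in $S(\mathbf x)$, and it vanishes outside $[1,n]$.

On $[1,n]$ every unit satisfies $|g|\le2K^{|\Phi|}$, so $|r|<M$. The function $h=MT+r\in S(\mathbf x)$ is therefore positive on $[1,n]$, and $\sigma(h)=M\sigma(T)+r$. Thus $s=F-\sigma(h)$. ∎

### 4.3 Determination of all grids

**Lemma 4.5.** *Let $f$ have a representation (2.1) with grid $\mathbf x$, and let $f=s$ on $[-1,n+2]$. Then $\mathbf x\in X$, and $C_0$ is full.*

*Proof.* 1\. We first prove the following statement.

$(\ast)$ *If $Z\subset\Phi\cap(x_{\nu-1},x_{\nu+1})$ and $|Z|\ge m+3$, then $Z$ contains twins whose centre $c$ satisfies $|x_\nu-c|<\eta/2$.*

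Lemma 2.1, applied to $Z\setminus\{x_\nu\}$, gives two disjoint sets $B,B'$ balanced at $x_\nu$. They meet both cells, so $x_\nu\in(-1,n+2)$.

The maximum $\iota_0$ of $\iota$ on $B$ is attained either at a single point $c$ or at twins with centre $c$. These terms contribute at least $K^{\iota_0}|x_\nu-c|$ in modulus to $\Lambda_B(x_\nu)$. The other terms contribute at most $|\Phi|(n+3)K^{\iota_0-1}$. Hence $|x_\nu-c|<\eta/2$.

The same holds for the point $c'$ belonging to $B'$. Distinct points of $\Phi\cup\{1,n\}$ are at least $\eta$ apart, so $c=c'$. Since $B$ and $B'$ are disjoint, $c\notin\Phi$. This proves $(\ast)$.

2\. Next we show that $x_\nu\le y_\nu:=\nu+\nu\Delta\eta$ for all $\nu$. There are $m+1$ breakpoints in $(-1,1]$, so $x_1\le1$.

If $x_2>y_2$, we apply $(\ast)$ to $\Phi\cap\big((-1,0)\cup(1,y_2]\big)$. This set has $4R+2\Delta$ points and contains no twins, a contradiction.

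Let $\nu\ge3$, let the bound hold for smaller indices, and suppose that $x_\nu>y_\nu$. The set $\Phi\cap(y_{\nu-2},y_\nu]$ has $4R+2\Delta$ points and lies in $(x_{\nu-2},x_\nu)$. It contains no twins with centre $1$. So $(\ast)$ gives $|x_{\nu-1}-n|<\eta/2$, contrary to $x_{\nu-1}\le n-1+\delta$.

Thus $x_\nu\le\nu+\delta$ for all $\nu$. The same argument after the reflection $t\mapsto n+1-t$ gives $x_\nu\ge\nu-\delta$. Hence $\mathbf x\in Q$.

Now apply $(\ast)$ to the $5R$ points of $\Phi\cap(-1,3/2)$. We obtain $|x_1-1|<\eta/2$, so all $m$ breakpoints in $(-1,1)$ lie in $C_0$. Therefore $C_0$ is full, and likewise $C_n$ is full.

3\. Since $C_0$ is full, there are exactly $P$ positive units. We number them so that unit $j$ crosses at $\xi_{j,0}$, with a slope of modulus $2^j$. We claim that it crosses at $\xi_{j,\nu}$ for every $\nu$.

Assume this for all positive units in the cells before $C_\nu$. For $\xi\in\{\xi_{1,\nu},\dots,\xi_{P,\nu}\}$ let $A(\xi)=\{j:\xi_{j,\nu}=\xi\}$, and let $A'(\xi)$ be the set of positive units crossing at $\xi$. Negative units can only lower $\alpha(\xi)$. So (2.2) and (4.3) give
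$$
\sum_{j\in A(\xi)}2^j-\frac14\ \le\ \alpha(\xi)\ \le\ \sum_{j\in A'(\xi)}2^j+\frac14 .
$$
The two sums are integers, so the first is at most the second. The sets $A(\xi)$ partition $\{1,\dots,P\}$, and the sets $A'(\xi)$ are disjoint subsets of $\{1,\dots,P\}$. Hence the two sums are equal for every $\xi$. Uniqueness of binary expansions gives $A'(\xi)=A(\xi)$, which proves the claim.

4\. By the claim, unit $j$ has a slope of modulus $\mu_{j,n}(\mathbf x)$ in $C_n$. As this cell is full,
$$\mu_{j,n}(\mathbf x)=\alpha(\xi_{j,n})=c_j\,\mu_{j,n}(\mathbf x^0).$$
If $\nu$ is fixed, then $\alpha(\nu)>0$, but no positive unit crosses at $\nu$. So $\nu$ is a grid point, and $x_\nu=\nu$. Thus $\mathbf x\in X$. ∎

*Proof of Theorem 4.1.* Lemmas 4.4 and 4.5 give $\mathcal G(s)=X$, which is equivalent to $V$ by Lemma 4.3. ∎

**Remark 4.6.** 1. Positive scaling and permutation of units do not change the grid, so the redundancies in Theorem 4.1 are of a different kind. They are not caused by surplus units either. Since $\mathcal G(s)$ is bounded and $C_0$ is always full, $s$ lies in neither $\mathcal Y_{n-1,m}$ nor $\mathcal Y_{n,m-1}$.

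2\. Every closed smooth manifold is diffeomorphic to a real algebraic set [14]. It is therefore homeomorphic to some $\mathcal G(s)$.

3\. Theorems 3.1 and 4.1 concern the first layer only. They do not describe the set of second layers over a given grid.

## 5 ReLU NN without source channel and with more hidden layers

The class $\exists\mathbb R$ consists of the decision problems that reduce in polynomial time to the solvability over $\mathbb R$ of polynomial equations and inequalities with integer coefficients. It contains NP. We use two known facts.

* It is $\exists\mathbb R$-complete to decide whether a system of equations of the forms $y=1$, $y+y'=y''$ and $yy'=1$ has a solution with all variables in $[1/2,2]$, see [1].
* A problem lies in $\exists\mathbb R$ if its yes-instances are exactly those having a real certificate that a real RAM accepts in polynomial time, see [7].

**Theorem 5.1.** *Fix $L\ge3$. Given a spline (1.2) with rational data in binary and widths $n_1,\dots,n_{L-1}$ in unary, it is $\exists\mathbb R$-complete to decide whether the spline lies in $\mathcal Y_{n_1,\dots,n_{L-1}}$. The same holds for $\mathcal Y^0_{n_1,\dots,n_{L-1}}$.*

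*Proof.* 1\. The network parameters serve as a certificate. We compute the output layer by layer, as in [12, Algorithm 2], and compare it with the given spline. All intermediate splines have at most $\prod_\ell(n_\ell+1)$ pieces. For fixed $L$ this takes polynomially many operations, so both problems lie in $\exists\mathbb R$.

2\. Given a system as in [1], add for each variable $y$ a new variable $v$ and the equation $(y-\frac12)(2-y)=v^2$. This gives a compact algebraic set $V$, which is nonempty exactly if the system is solvable in $[1/2,2]$.

In Lemma 4.2, $H$ is now an absolute constant, and $k$ and $P$ are linear in the size of the system. The widths and the bit lengths of all numbers in Section 4 are therefore polynomial, and the spline $s$ in (4.4) can be computed in polynomial time.

It suffices to construct, for each $L$, widths $\mathbf n$, a spline $s_L$ and a compact interval $U_L$ with two properties:

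* (A) If $V\ne\emptyset$, then $s_L\in\mathcal Y^0_{\mathbf n}$.
* (B) If some $f\in\mathcal Y_{\mathbf n}$ agrees with $s_L$ on $U_L$, then $V\neq\emptyset$.

We use the function
$$\phi(t)=\sigma(t+14)-\sigma(-8-t)+\tfrac32\sigma(-2-t)-14,$$
whose three units are oriented as in [12, Example 3.7]. It equals $t$ for $t\ge-2$. It maps each of
$$[-20,-14],\qquad[-14,-8],\qquad[-8,-2],\qquad[-2,1] \tag{5.1}$$
affinely onto $[-2,1]$.

3\. Let $L=3$. Denote by $\lambda_1,\dots,\lambda_m$ the lines assigned to the units on $C_0$ in Section 4.2, including $M(t+\frac12)$ for the unit $h$. Put $s^-=\sum_j\epsilon_j\sigma(\lambda_j)$. This spline agrees with $s$ on $(-\infty,1]$. It is strictly decreasing, since every term is nonincreasing and at every point at least one term has nonzero slope.

Let $s_3=s^-\circ\phi$ on $(-\infty,1]$ and $s_3=s$ on $[1,\infty)$. Take $\mathbf n=(n+3,m)$ and $U_3=[-20,n+2]$.

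If $V\ne\emptyset$, let $g_j$ be the units from Lemma 4.4. Then
$$s_3=\sum_j\epsilon_j\,\sigma\big(\lambda_j\circ\phi+(g_j-\lambda_j)\big),$$
and each $g_j-\lambda_j$ is a linear combination of the functions $\sigma(t-x_\nu)$. No source channel is used, so (A) holds.

For (B), observe that $s_3$ has $3m+3$ breakpoints in $(-20,-2]$. There are $m$ inside each of the first three intervals in (5.1), and the points $-14,-8,-2$ are breakpoints too. Any grid of $f$ thus has $x_3\le-2$. On $[-2,\infty)$ the function $f$ then coincides with an element of $\mathcal Y_{n,m}$, which equals $s$ on $[-1,n+2]$. Lemmas 4.5 and 4.3 give $V\ne\emptyset$.

4\. Suppose that $\mathbf n$, $s_L$ and $U_L$ are given. Let $\psi$ be an affine map of $[-2,1]$ onto $U_L$. Take the widths $(3,\mathbf n)$, the spline $s_{L+1}=s_L\circ\psi\circ\phi$ and the interval $U_{L+1}=[-20,1]$. Property (A) is clear.

For (B), the first layer of $f$ has at most three breakpoints. It is therefore affine on one of the four intervals (5.1), and there $f$ coincides with an element of $\mathcal Y_{\mathbf n}$. This model is invariant under affine changes of the variable. Hence some element of $\mathcal Y_{\mathbf n}$ agrees with $s_L$ on $U_L$, and $V\neq\emptyset$. ∎
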